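\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\X}{\mathbf X}
\newcommand{\Pm}{\mathbf P}
\newcommand{\Qm}{\mathbf Q}
\newcommand{\Dm}{\mathbf D}
\newcommand{\Id}{\mathbf I}
\newcommand{\Om}{\boldsymbol\Omega}
\newcommand{\B}{\mathscr B}
\newcommand{\Y}{\mathscr Y}
\newcommand{\Z}{\mathscr Z}
\newcommand{\Er}{\mathscr E}
\newcommand{\W}{\mathscr W}
\newcommand{\Hs}{\mathscr H}
\newcommand{\M}{\mathcal M}
\newcommand{\hM}{\widehat{\mathcal M}}
\newcommand{\E}{\mathbb E}
\newcommand{\err}{\operatorname{err}}
\newcommand{\fn}[1]{\|#1\|_{2,\infty}}
\newcommand{\eps}{\varepsilon}

\title{Trimmed Ridge Screening for Tensor Responses: Consistency for Any
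Number of Predictors and Local Optimality for Every Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trimmed tensor ridge regression (TrimTenRidge) separates the large entries of an
identifiable coefficient tensor from the small ones, with no sparsity
assumption. Its existing guarantee restricts the number of predictors and
deteriorates quadratically in the size of the response. We prove a bound in
which the number of predictors does not appear and the size of the response
costs only a logarithm. It gives the exact worst-case selection boundary,
including the constant.

We then show that trimming is optimal for each individual design. Let the errors
be Gaussian, with any covariance across the response. If some procedure separates
entries above $a+\delta$ from entries below $a-\delta$ with a small error
probability $\beta$ throughout an explicit neighborhood of a coefficient tensor,
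then at that tensor TrimTenRidge does so with the same $\beta$, once $\delta$ is
enlarged by a factor arbitrarily close to one. The result holds in finite
samples, with constants depending only on that factor. We also identify the
critical value of $\delta$ at each coefficient tensor.
\end{abstract}

\noindent\textbf{Keywords:} Feature screening; Local minimax optimality; Ridge
regression; Selection consistency; Tensor regression

\section{Introduction}

Images, surface scans and other array-valued outcomes are now often regressed on
very large sets of predictors. In the facial shape study of \citet{zhao2026},
each of $n=2{,}342$ subjects contributes a $7{,}160\times3$ response and
millions of genotypes. The aim is to learn which variants act on which parts of
the face. Three features make this hard: the number $p$ of predictors is far
larger than $n$, the number $d=d_1d_2$ of response components is also larger
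than $n$, and many effects are small without being zero.

The TrimTenRidge procedure of \citet{zhao2026} keeps the entries of a ridge
estimator that exceed $a_n\asymp n^{-\alpha}$ in absolute value. Its target is
the projection $\B$ of the coefficient tensor onto the row space of the design.
Suppose that the positive eigenvalues of $\X^T\X$ are at least of order $n^\eta$
and that the fibers of $\B$ have norm $O(n^\tau)$. Put $u_n=1+1/\log\log n$.
Their Theorem 2.2 states that all entries above $a_nu_n$ are kept and all entries
below $a_n/u_n$ are removed, except with probability
\begin{equation}\label{eq:old}
 4p\exp\{-c_1n^{2\theta+2\alpha}/(2d^2\sigma^2)\},
 \qquad 0<\alpha<(\eta-\tau-\theta)/3,
\end{equation}
where $\theta$ indexes the ridge penalty. This leaves open which of the
restrictions are needed, and whether another method could do better by
exploiting the correlations among predictors or among response components.

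In this paper we address both questions. Our contributions are as follows.
(1) We replace \eqref{eq:old} by
\[
 6nd\exp\{-c\,n^{\eta-2\alpha}/(\sigma\log\log n)^2\},\qquad 0<\alpha<\eta/2,
\]
which holds for every $p$ (Theorem \ref{thm:upper}, Corollary \ref{cor:rate}).
(2) We show that the underlying finite-sample bound gives the exact worst-case
boundary for selection (Theorem \ref{thm:worst}). The lower bound also shows that
\eqref{eq:old} cannot hold on the whole of its stated range.
(3) Our main result, Theorem \ref{thm:local}, compares trimming with all other
procedures for a given design, a given Gaussian response covariance and a given
coefficient tensor. In particular, in the above setting with independent Gaussian
errors and a mild bound on $\log d$, TrimTenRidge is consistent on any sequence
of designs on which some procedure is consistent, up to arbitrarily small
relative changes in the tolerance and the norm bound (Corollary
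\ref{cor:universal}). (4) We locate the critical tolerance at each coefficient
tensor (Theorem \ref{thm:critical}).

The closest earlier work falls into three groups.
1) \emph{Thresholded ridge regression.} The projected target and the two-level
selection criterion come from \citet{shao2012}. For a scalar response they allow
$\log p=O(n^\xi)$ when $\alpha<(\eta-\tau-\xi)/3$. For a debiased ridge
estimator, polynomial $p$ and errors with $\nu>4$ moments, \citet{zhang2022}
obtain an error probability $O(p\,n^{-\nu(\eta/2-\alpha)})$ in our notation. With
light tails this already reaches $\alpha<\eta/2$, but only for polynomial $p$.
\citet{wang2025} extend that analysis to other spectral methods. Our moment bound
has the rank of the design in place of $p$ and needs only $\nu\ge2$.
2) \emph{Optimality of thresholding.} \citet{butucea2018} find sharp selection
boundaries for independent Gaussian coordinates, and the product prior behind
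Theorem \ref{thm:worst} is standard in that setting. \citet{gao2020} find the
boundary for thresholding rules under a class of dependent errors, and
\citet{lehmann2005} prove maximin properties among monotone multiple tests.
Theorem \ref{thm:local} places no restriction on the design, the response
covariance or the competing procedure.
3) \emph{Gaussian widths in linear bandits.} \citet{katz2020} use widths in place
of union bounds. \citet{maiti2026} use a Gaussian prior to prove a width lower
bound, up to constants, for finding a nearly best arm with a fixed design. We
also use a Gaussian prior. The additional issue here is that the threshold is
nonzero and the coefficients lie in a subspace, so entries cannot be placed at
the threshold at will. We handle it by a small random shift, whose cost in
probability is recovered by Gaussian isoperimetry.

Section 2 sets up the model and states the results. Section 3 discusses their
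scope. All proofs are in the appendix.

\section{Methodology}

\subsection{Notation and preliminary}

Script letters are tensors. The product $\langle\mathbf A,\B\rangle_{2,1}$
applies the matrix $\mathbf A$ to each fiber $\B_{:ij}$. Let $V$ be the set of
indices $v=(k,i,j)$ of a $p\times d_1\times d_2$ tensor, and put
\[
 d=d_1d_2,\qquad \fn{\B}=\max_{i,j}\|\B_{:ij}\|,\qquad
 \M_{\B,c}=\{v\in V:|\B_v|>c\},
\]
where $\|\cdot\|$ is the Euclidean norm. We write $\phi$ and $\Phi$ for the
standard normal density and distribution function, and $\bar\Phi=1-\Phi$.
A maximum over the empty set is zero.

\subsection{Ridge regression model for tensor response}

We observe $\Y=\langle\X,\mathscr A\rangle_{2,1}+\Er\in\mathbb R^{n\times
d_1\times d_2}$. The $n\times p$ design $\X$ is fixed; for a random design, the
results apply conditionally on $\X$. Let $r\ge1$ be its rank,
$\X=\Pm\Dm\Qm^T$ its thin singular value decomposition, and $\lambda_1$ the
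smallest diagonal entry of $\Dm^2$. As in \citet{shao2012} and \citet{zhao2026},
the target is the identifiable tensor
$\B=\langle\Qm\Qm^T,\mathscr A\rangle_{2,1}$, so that
\begin{equation}\label{eq:model}
 \Y=\langle\X,\B\rangle_{2,1}+\Er,\qquad \B\in\Theta.
\end{equation}
Here $\Theta$ is the linear space of tensors whose fibers lie in the row space
of $\X$. Put
\[
 \Theta(\B^0,\rho)=\{\B\in\Theta:\fn{\B-\B^0}\le\rho\},\qquad
 \Theta(R)=\Theta(0,R).
\]
For $h\ge0$ let $\mathbf A_h=\Qm\Dm(\Dm^2+h\Id_r)^{-1}\Pm^T$. This is
$(\X^T\X+h\Id_p)^{-1}\X^T$ for $h>0$ and the Moore--Penrose inverse for $h=0$.
The ridge estimator, its noise and a bound on its bias are
\[
 \hat\B^h=\langle\mathbf A_h,\Y\rangle_{2,1},\qquad
 \Z^h=\langle\mathbf A_h,\Er\rangle_{2,1},\qquad
 b_h(\B)=\frac{h\fn{\B}}{\lambda_1+h}.
\]

Each result uses one of three error conditions. The first two allow arbitrary
dependence between fibers.
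\begin{itemize}
\item Condition (E1): $\E\exp(x^T\Er_{:ij})\le\exp(\sigma^2\|x\|^2/2)$ for all
$x\in\mathbb R^n$ and all $i,j$.
\item Condition (E2): each fiber $\Er_{:ij}$ has independent centered entries
with $\nu$-th absolute moments at most $\sigma^\nu$, where $\nu\ge2$.
\item Condition (E3): the $n$ horizontal slices of $\Er$, viewed as vectors in
$\mathbb R^d$, are independent $N(0,\Om)$. The covariance $\Om$ is arbitrary, and
$\sigma^2>0$ is its largest diagonal entry.
\end{itemize}
The two conditions of \citet{zhao2026} are needed only in the corollaries, where
$\sigma$ is fixed.
\begin{itemize}
\item Condition (C1): $\lambda_1^{-1}=O(n^{-\eta})$ for some $\eta>0$.
\item Condition (C2): $\B\in\Theta(R_n)$ with $R_n\asymp n^\tau$ for some
$\tau>0$.
\end{itemize}

\begin{lemma}\label{lem:ridge}
Let $h\ge0$ and $\B\in\Theta$.
\begin{enumerate}
\item For every $v\in V$, $|\hat\B^h_v-\B_v-\Z^h_v|\le b_h(\B)$.
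\item For all $i,j$, all $S\subset\{1,\dots,p\}$ and all $x>0$,
\[
 P\Big(\max_{k\in S}|\Z^h_{kij}|\ge x\Big)\le
 \begin{cases}
 3\min(r,|S|)\exp\{-\lambda_1x^2/(2\sigma^2)\}&\text{under (E1)},\\[2pt]
 r\,\{2\sigma\sqrt\nu/(x\sqrt{\lambda_1})\}^\nu&\text{under (E2)}.
 \end{cases}
\]
\end{enumerate}
\end{lemma}

The rank replaces $p$ because the squared row norms of $\Qm$ sum to $r$. A
related phenomenon is known for Gaussian measures of sections of a cube
\citep{barthe2005}.

\subsection{Variable selection by trimming}

Fix a threshold $a>0$. TrimTenRidge selects $\hM_h=\M_{\hat\B^h,a}$. More
generally, a \emph{selector} $\hM$ is any measurable, possibly randomized, map
from $\Y$ to subsets of $V$. For a tolerance $\delta>0$, call $v$
\emph{$\delta$-misclassified} if
\[
 |\B_v|>a+\delta\text{ and }v\notin\hM,\qquad\text{or}\qquad
 |\B_v|\le a-\delta\text{ and }v\in\hM.
\]
For $T\subset V$, let $\err^T_\delta(\hM,\B)$ be the probability under
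\eqref{eq:model} that some $v\in T$ is $\delta$-misclassified. We omit the
superscript when $T=V$, so that
\[
 \err_\delta(\hM,\B)=1-P(\M_{\B,a+\delta}\subset\hM\subset\M_{\B,a-\delta}).
\]

\begin{theorem}\label{thm:upper}
Let $\B\in\Theta$, $b=b_h(\B)<\delta\le a/2$ and $m=\min\{r,4\fn{\B}^2/a^2\}$.
Under (E1),
\begin{equation}\label{eq:upper}
 \err_\delta(\hM_h,\B)\le
 3md\exp\Big\{-\frac{\lambda_1(\delta-b)^2}{2\sigma^2}\Big\}
 +3rd\exp\Big\{-\frac{\lambda_1(a/2-b)^2}{2\sigma^2}\Big\}.
\end{equation}
Under (E2), $\err_\delta(\hM_h,\B)\le
rd\,[2\sigma\sqrt\nu/\{(\delta-b)\sqrt{\lambda_1}\}]^\nu$.
\end{theorem}

\begin{corollary}\label{cor:rate}
Assume (E1), (C1) and (C2). Let $a_n=Cn^{-\alpha}$ with $0<\alpha<\eta/2$, let
$u_n=1+1/\log\log n$, and let $0\le h=o(n^{\eta-\tau-\alpha}/\log\log n)$. There
is $c>0$ such that, for all large $n$ and every $p$,
\[
 P(\M_{\B,a_nu_n}\subset\M_{\hat\B^h,a_n}\subset\M_{\B,a_n/u_n})
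 \ge1-6nd\exp\Big\{-\frac{c\,n^{\eta-2\alpha}}{\sigma^2(\log\log n)^2}\Big\}.
\]
For $h=0$, Condition (C2) can be dropped.
\end{corollary}

The penalty $h\asymp n^{2\alpha+\theta}\log\log n$ of \citet{zhao2026} is allowed
whenever $\alpha<(\eta-\tau-\theta)/3$. So their estimator, with their tuning, is
consistent for every $p$ and for
$\log d=o\{n^{\eta-2\alpha}/(\log\log n)^2\}$. By comparison, \eqref{eq:old}
tends to zero only if $d=o(n^{\theta+\alpha})$.

The next theorem shows that \eqref{eq:upper} is sharp in the worst case. Let
$\X_0$ be the $n\times p$ design with $\sqrt\lambda\,\Id_r$ in its upper left
corner and zeros elsewhere.

\begin{theorem}\label{thm:worst}
Let $r\le\min(n,p)$ and $d,\lambda,R,a,\delta$ depend on $n$. Suppose that
$rd\to\infty$, $\delta/a\to0$, and $R/a\ge n^{c}$ for a constant $c>0$. Put
\[
 \bar\delta=\sigma\sqrt{2\log(md)/\lambda},\qquad m=\min\{r,4R^2/a^2\}.
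\]
\begin{enumerate}
\item If $\liminf\delta/\bar\delta>1$ and $hR/\lambda=o(\delta)$, then
$\err_\delta(\hM_h,\B)\to0$ uniformly over designs of rank at most $r$ with
$\lambda_1\ge\lambda$, errors satisfying (E1), and $\B\in\Theta(R)$.
\item If $\limsup\delta/\bar\delta<1$, then for the design $\X_0$ and independent
$N(0,\sigma^2)$ errors,
$\inf_{\hM}\sup_{\B\in\Theta(R)}\err_\delta(\hM,\B)\to1$.
\end{enumerate}
Moreover, for that design and those errors, whenever $R\ge2a$ and
$\delta\le a/2$,
\begin{equation}\label{eq:two}
 \inf_{\hM}\sup_{\B\in\Theta(R)}\err_\delta(\hM,\B)\ge
 \bar\Phi(\delta\sqrt\lambda/\sigma).
\end{equation}
\end{theorem}

The event in Corollary \ref{cor:rate} implies correct selection with
$\delta=a_n/\log\log n$. Taking $\lambda=n^\eta$ therefore shows that neither the
range $\alpha<\eta/2$ nor the order of the exponent in that corollary can be
improved. It also shows that \eqref{eq:old} needs a correction. The values
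$\eta=1$, $\tau=\alpha=0.1$, $\theta=0.5$, $d=1$ and $p=2n$ are admissible there
and give the bound $8n\exp(-cn^{1.2})$. By \eqref{eq:two}, the worst-case error
is at least $\exp\{-o(n^{0.8})\}$. The proof of \eqref{eq:old} uses $h^{-2}$ as
a variance factor where the preceding calculation gives $h^{-1}$.

\subsection{Optimality for a given design}

A worst-case result leaves room for a better method on any particular design. We
now compare trimming with all selectors on the design at hand. Assume (E3). For
nonempty $T\subset V$, let $N(T)=|T|$ in general. If $\Om$ is diagonal, let
$N(T)$ instead be the largest number of elements of $T$ in one fiber. Put
\[
 \mu(T)=\sigma\sqrt{\min\{r,N(T)\}/\lambda_1}.
\]

\begin{theorem}\label{thm:local}
For every $\eps\in(0,1/2]$ there are constants $\beta_\eps>0$ and
$C_\eps<\infty$, depending only on $\eps$, with the following property. Take any
$n,p,d_1,d_2,\X$ and $\Om$, and assume (E3). Let $\B^0\in\Theta$,
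$\emptyset\ne T\subset V$, $0<\delta\le a/2$, $0<\beta\le\beta_\eps$, and
\[
 \rho=C_\eps\,\mu(T)\log(d|T|/\beta).
\]
If some selector satisfies $\err^T_\delta(\hM,\B)\le\beta$ for all
$\B\in\Theta(\B^0,\rho)$, then
\[
 \err^T_{(1+3\eps)\delta}(\hM_h,\B^0)\le\beta
 \qquad\text{for every $h\ge0$ with $b_h(\B^0)\le\eps\delta$.}
\]
\end{theorem}

The competing selector may be built with knowledge of $\Om$, $\delta$ and $\B^0$,
whereas $\hM_0$ uses none of them. Taking $T=V$ gives a statement with no
condition on the design or the dimensions: for $\beta\le\beta_\eps$ and
$\delta\le a/2$,
\[
 \sup_{\B\in\Theta}\err_\delta(\hM,\B)\le\beta\ \text{ for some }\hM
 \quad\Longrightarrow\quad
 \sup_{\B\in\Theta}\err_{(1+3\eps)\delta}(\hM_0,\B)\le\beta .
\]
Because the theorem is local, it also applies under the norm constraint (C2), for
every $\tau>0$.

\begin{corollary}\label{cor:universal}
Assume (E3) with diagonal $\Om$, and take any sequence of designs satisfying
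(C1). Let $R_n\asymp n^\tau$, $a=a_n=Cn^{-\alpha}$ with $0<\alpha<\eta/2$, and
$\log d=o(n^{\eta/2-\alpha})$. Fix $\eps\in(0,1/2]$ and any sequence
$0<\delta_n\le a_n/2$. If some sequence of selectors satisfies
$\sup_{\B\in\Theta((1+\eps)R_n)}\err_{\delta_n}(\hM,\B)\to0$, then
\[
 \sup_{\B\in\Theta(R_n)}\err_{(1+3\eps)\delta_n}(\hM_h,\B)\to0
 \qquad\text{whenever }0\le h\le\eps\delta_n\lambda_1/R_n .
\]
\end{corollary}

Finally, we locate the critical tolerance. Write $\Z=\Z^0$, and let $s_v$ be the
standard deviation of $\Z_v$. For $U\subset V$ and $\B\in\Theta$ put
\[
 s(U)=\max_{v\in U}s_v,\qquad w(U)=\E\max_{v\in U}|\Z_v|,\qquad
 t_v(\B)=\big||\B_v|-a\big|.
\]
Let $T_\B(t)=\{v:t_v(\B)\le4t\}$. The function $t\mapsto w(T_\B(t))$ is
nonnegative, nondecreasing and bounded on $[0,\infty)$. Hence
\[
 \delta_*(\B)=\sup\{t\ge0:w(T_\B(t))\ge t\}
\]
is its largest fixed point, and $w(T_\B(t))\le t$ for all $t\ge\delta_*(\B)$.
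This is analogous to the critical radius of nonparametric least squares
\citep[Chapter 13]{wainwright2019}, with the localization taken over the entries
near the threshold.

\begin{theorem}\label{thm:critical}
Assume (E3). Let $\eps\in(0,1/2]$ and $\B^0\in\Theta$, and suppose that
$\delta_*=\delta_*(\B^0)\in(0,a/2]$.
\begin{enumerate}
\item If $\delta\ge(1+2\eps)\delta_*$ and $b_h(\B^0)\le\eps\delta_*$, then
\[
 \err_\delta(\hM_h,\B^0)\le2\exp\{-\eps^2\delta_*^2/(2s(V)^2)\}.
\]
\item Let $T=T_{\B^0}(\delta_*)$ and $\rho=C'_\eps\mu(T)\log(2d|T|)$, where
$C'_\eps$ is a sufficiently large constant depending only on $\eps$. If
$\delta\le\delta_*/(1+2\eps)$, then every selector satisfies
\[
 \sup_{\B\in\Theta(\B^0,\rho)}\err_\delta(\hM,\B)\ge
 1-12\exp\{-\eps^3\delta_*^2/(3456\,s(V)^2)\}.
\]
\end{enumerate}
\end{theorem}

Suppose that $\delta_*/s(V)\to\infty$. Above $\delta_*$, trimming then succeeds
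at $\B^0$ with probability tending to one. Below $\delta_*$, every selector fails
somewhere near $\B^0$ with probability tending to one. Large responses make this
regime natural. If $\Om=\sigma^2\Id_d$ and a predictor with the largest $s_v$
has $N\to\infty$ entries at the threshold, then
$\delta_*/s(V)\ge(1+o(1))\sqrt{2\log N}$, whatever the design.

\subsection{Tuning parameter setup}

To separate effects above $a_+$ from effects below $a_-$, where
$a_-<a_+\le3a_-$, the results suggest the threshold $a=(a_++a_-)/2$. The
tolerance is then $\delta=(a_+-a_-)/2$. Any penalty with
$h\fn{\B}/\lambda_1=o(\delta)$ is adequate, and $h=0$ always qualifies. Neither
choice requires an estimate of $\sigma$ or $\Om$. This is useful when $r=n$,
since no residual degrees of freedom are then available.

\section{Discussion}

For screening the projected coefficient tensor, the relevant dimension is at most
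$rd$, however many predictors there are. Under Gaussian errors, modeling the
correlations among predictors or response components cannot reduce the attainable
tolerance to first order, in the local sense of Theorem \ref{thm:local}.

The scope of these conclusions is limited in four ways. As in the earlier work,
they concern $\B$; transferring them to $\mathscr A$ requires identifiability
assumptions. The optimality results assume Gaussian errors and $\delta\le a/2$.
They compare procedures over neighborhoods that contain dense perturbations, so
they do not exclude gains from exact sparsity or low rank. Finally, we treat
deterministic $h$ and $a$ and do not analyze their choice by cross-validation.

\appendix
\section{Proofs}

\subsection*{Proof of Lemma \ref{lem:ridge}}

Since $\B_{:ij}=\Qm\Qm^T\B_{:ij}$, the fibers of $\hat\B^h-\B-\Z^h$ are
$-h\Qm(\Dm^2+h\Id_r)^{-1}\Qm^T\B_{:ij}$. Each has norm at most $b_h(\B)$, which
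proves part 1.

Let $\ell_k$ be the squared norm of row $k$ of $\Qm$. Then $\ell_k\le1$ and
$\sum_k\ell_k=r$. Row $k$ of $\mathbf A_h$ has squared norm at most
$\ell_k/\lambda_1$, so rows with $\ell_k=0$ can be ignored. Under (E1), with
$y=\lambda_1x^2/(2\sigma^2)$, we have $P(|\Z^h_{kij}|\ge x)\le2e^{-y/\ell_k}$.
If $y\ge1$, then $y(1/\ell_k-1)\ge\log(1/\ell_k)$, and so
$e^{-y/\ell_k}\le\ell_ke^{-y}$. Now sum over $S$ and use
$\sum_{k\in S}\ell_k\le\min(r,|S|)$. If $y<1$ and $S\neq\emptyset$, the claimed
bound exceeds one.

Under (E2), symmetrization, Khintchine's inequality and Minkowski's inequality in
$L^{\nu/2}$ give $\|z^T\Er_{:ij}\|_{L^\nu}\le2\sqrt\nu\,\sigma\|z\|$ for all
$z\in\mathbb R^n$. Apply Markov's inequality and use
$\sum_k\ell_k^{\nu/2}\le r$. \qed

\subsection*{Proof of Theorem \ref{thm:upper} and Corollary \ref{cor:rate}}

If $\hM_h$ misclassifies $v$, then $a$ lies between $|\B_v|$ and $|\hat\B^h_v|$.
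By Lemma \ref{lem:ridge},
\begin{equation}\label{eq:basic}
 v\text{ is $\delta$-misclassified by }\hM_h
 \quad\Longrightarrow\quad
 t_v(\B)\ge\delta\ \text{ and }\ |\Z^h_v|\ge t_v(\B)-b_h(\B).
\end{equation}
Each fiber has at most $4\fn{\B}^2/a^2$ entries in $\M_{\B,a/2}$. Lemma
\ref{lem:ridge} with $x=\delta-b$ bounds their contribution by the first term of
\eqref{eq:upper}. The other entries have $t_v(\B)\ge a/2$, and $x=a/2-b$ gives
the second term. Under (E2), use $x=\delta-b$ for all entries.

For the corollary take $\delta=a_n(1-1/u_n)=a_n/(1+\log\log n)$. Then
$a_n-\delta=a_n/u_n$, $a_n+\delta\le a_nu_n$ and $b=o(\delta)$. For large $n$, the
right side of \eqref{eq:upper} is at most
$6nd\exp\{-\lambda_1\delta^2/(8\sigma^2)\}$, and (C1) gives the result. If $h=0$,
then $b=0$ for every $\B$. \qed

\subsection*{Proof of Theorem \ref{thm:worst}}

Since $m\ge r^{\min(1,2c)}$, we have $md\to\infty$ and $\log(rd)=O(\log(md))$. In
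part 1, $b=o(\delta)$, so the first term of \eqref{eq:upper} is eventually at most
$3(md)^{-c'}$ for some $c'>0$. The second term tends to zero because
$a/\bar\delta\to\infty$.

For the lower bounds, let $m'=\min\{r,\lfloor R^2/(4a^2)\rfloor\}$. If $R\ge2a$,
then $m'\ge\max(1,m/32)$. Fix $0<\iota\le a/2$. In each fiber, draw the first $m'$
entries independently and uniformly from $\{a-\delta,a+\delta+\iota\}$, and set
the others to zero. This prior is supported on $\Theta(R)$. A correct selection
determines all $m'd$ draws. The draws are observed with independent
$N(0,\sigma^2/\lambda)$ errors, so the largest probability of determining them
all is $\Phi\{(\delta+\iota/2)\sqrt\lambda/\sigma\}^{m'd}$. Letting
$\iota\downarrow0$ gives
\[
 \inf_{\hM}\sup_{\B\in\Theta(R)}\err_\delta(\hM,\B)\ge
 1-\Phi(\delta\sqrt\lambda/\sigma)^{m'd}.
\]
This implies \eqref{eq:two}. In part 2,
$m'd\,\bar\Phi(\delta\sqrt\lambda/\sigma)\to\infty$, so the right side tends to
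one. \qed

\subsection*{Gaussian preliminaries}

From now on assume (E3). For $U\subset V$ let $F_U=\max_{v\in U}|\Z_v|$ and
$\Psi_U(x)=P(F_U\ge x)$. Let $U\ne\emptyset$, let $s>0$ satisfy $s\ge s(U)$, and
fix signs $\xi_v\in\{-1,1\}$. Both $F_U$ and $F^\xi_U=\max_{v\in U}\xi_v\Z_v$ are
$s$-Lipschitz functions of a standard Gaussian vector. We use the following facts.
\begin{itemize}
\item[(G1)] For $F=F_U$ or $F=F^\xi_U$, we have $\operatorname{Var}F\le s^2$.
For $x\ge0$, each of $P(F-\E F\ge x)$ and $P(F-\E F\le-x)$ is at most
$e^{-x^2/(2s^2)}$.
\item[(G2)] If $\Psi_U(x)\le1/2$ and $y\ge0$, then
$\Psi_U(x+y)\le\Psi_U(x)e^{-y^2/(2s^2)}$.
\item[(G3)] $w(U)-s\le\E F^\xi_U\le w(U)\le s\sqrt{2\log(2|U|)}$.
\end{itemize}
Fact (G1) consists of the Gaussian Poincar\'e and concentration inequalities; see
\citet{boucheron2013} for these and for Gaussian isoperimetry. For (G2), write
$\Psi_U(x)=\bar\Phi(z)$ with $z\ge0$. Isoperimetry gives
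$\Psi_U(x+y)\le\bar\Phi(z+y/s)\le\bar\Phi(z)e^{-y^2/(2s^2)}$. For (G3), note that
$2F_U=F_U^\xi+F_U^{-\xi}+|F_U^\xi-F_U^{-\xi}|$, where $F_U^\xi$ and $F_U^{-\xi}$
have the same law, and apply the variance bound. The last inequality in (G3) is
the usual maximal inequality.

We have $\Y=\langle\X,\B+\Z\rangle_{2,1}+\langle\Id_n-\Pm\Pm^T,\Er\rangle_{2,1}$.
The second term is independent of $\Z$, and its law is free of $\B$. So a
selector can be regarded as a randomized function of $\B+\Z$. By adding
independent Gaussian noise, it can also be regarded as a randomized function of
$\B+c\Z$, for any $c\in(0,1]$, with the same error at every $\B$.

Fix a nonempty $T\subset V$ and let $\bar\Z=\E[\Z\mid\Z_v,\,v\in T]$. Then
$\bar\Z\in\Theta$, $\bar\Z_v=\Z_v$ for $v\in T$, and $\Z-\bar\Z$ is independent
of $\bar\Z$. The covariance of a fiber of $\bar\Z$ is dominated by
$\sigma^2\Qm\Dm^{-2}\Qm^T$ and has rank at most $\min\{r,N(T)\}$. For diagonal
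$\Om$, the rank bound uses the independence of the fibers. Hence
$\E\|\bar\Z_{:ij}\|^2\le\mu^2$, where $\mu=\mu(T)$. Diagonalizing the covariance
and applying Jensen's inequality gives
$\E\exp\{\|\bar\Z_{:ij}\|^2/(4\mu^2)\}\le\sqrt2$. Therefore, for $0<\gamma<1$,
\begin{equation}\label{eq:radius}
 P\{\fn{\bar\Z}>\varrho(\gamma)\}\le\gamma,\qquad\text{where }
 \varrho(\gamma)=2\mu\sqrt{\log(2d/\gamma)}.
\end{equation}
Below, $\bar\Z'$ is a copy of $\bar\Z$ independent of everything else, and
$\kappa=\eps/6\le1/12$. Ties in a maximum are broken by a fixed ordering of $V$.

The first lemma moves a subset of the entries to the threshold, while keeping a
fixed share of the tail probability of their maximum.

\begin{lemma}\label{lem:shift}
Let $\B^0\in\Theta$, $K\ge1$ and $\delta,\varsigma,x>0$. Let
$\emptyset\ne S\subset T$ satisfy $t_v(\B^0)\le K\delta$ and
$\varsigma/2<s_v\le\varsigma$ for all $v\in S$. Put $\omega=\kappa/(40K)$. Then
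there are $\B^1\in\Theta(\B^0,K\delta\varrho(\omega)/\varsigma)$ and $U\subset S$
such that
\[
 t_v(\B^1)\le\kappa\delta\ \text{ for all }v\in U,\qquad
 \Psi_U(x)\ge\omega\Psi_S(x).
\]
\end{lemma}

\begin{proof}
Let $\B'=\B^0+(K\delta/\varsigma)\bar\Z'$ and
$U'=\{v\in S:t_v(\B')\le\kappa\delta\}$. For $v\in S$, the increment
$\B'_v-\B^0_v$ is centered normal with standard deviation in
$(K\delta/2,K\delta]$. Its density on $[-K\delta,K\delta]$ is thus at least
$\phi(2)/(K\delta)\ge1/(20K\delta)$. One of $\pm a$ is within $K\delta$ of
$\B^0_v$, so $P(v\in U')\ge\kappa/(20K)=2\omega$.

Let $J$ be the event $\fn{\bar\Z'}\le\varrho(\omega)$. By \eqref{eq:radius},
$P(J,\,v\in U')\ge\omega$ for each $v\in S$. The index $v^*$ that maximizes
$|\Z_v|$ over $S$, together with $F_S$, is independent of $\bar\Z'$. Hence
\[
 \E[\mathbf 1_J\Psi_{U'}(x)]\ge P(J,\ v^*\in U',\ F_S\ge x)\ge\omega\Psi_S(x).
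\]
Some realization of $(\B',U')$ on $J$ therefore has the required properties.
\end{proof}

The second lemma shows that no selector can succeed unless the noise is small on
the entries at the threshold.

\begin{lemma}\label{lem:bayes}
Let $0<\delta\le a/2$, $\B^1\in\Theta$ and $U\subset T$, with
$t_v(\B^1)\le\kappa\delta$ for all $v\in U$. Let $s>0$ satisfy $s\ge s(U)$, let
$0<\gamma\le1/2$, and put $\zeta=\exp\{-\kappa^3\delta^2/(4s^2)\}$. Suppose that a
selector satisfies
\[
 \err^T_\delta(\hM,\B)\le\beta<1-12\zeta
 \qquad\text{for all }\B\in\Theta(\B^1,\kappa^{-1/2}\varrho(\gamma)).
\]
Then $w(U)<(1+\eps)\delta$ and $\Psi_U((1+\eps)\delta)\le8(\beta+\gamma)$.
\end{lemma}

\begin{proof}
We may assume $U\ne\emptyset$. Rescale so that $\delta=1$ and $a\ge2$. Since
$\zeta<1/12$, we have $s\le\kappa^{3/2}/\sqrt8\le\kappa/9$.

\emph{Step 1: the prior.} Let $L=\kappa^{-1/2}$ and draw the coefficient tensor as
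$\tilde\B=\B^1+L\bar\Z'$. Let $\bar e$ be the resulting average probability of
misclassifying an element of $T$. By \eqref{eq:radius},
\begin{equation}\label{eq:avg}
 \bar e\le\beta+\gamma,\qquad 1-\bar e\ge(1-\beta)/2>6\zeta.
\end{equation}
Put
\[
 \W=L\bar\Z'+\bar\Z,\qquad \Hs=\frac{\bar\Z'-L\bar\Z}{\sqrt{1+L^2}},\qquad
 q=\frac L{\sqrt{1+L^2}}\ge1-\frac\kappa2 .
\]
Then $\tilde\B=\B^1+q^2\W+q\Hs$, and the observation is
$\tilde\B+\Z=\B^1+\W+(\Z-\bar\Z)$. Let $\mathcal F$ be generated by $\W$,
$\Z-\bar\Z$ and the randomization of the selector. The set $\hM$ is
$\mathcal F$-measurable. The Gaussian tensor $\Hs$ is uncorrelated with $\W$ and
$\Z-\bar\Z$, so it is independent of $\mathcal F$. Its restriction to $U$ has the
same law as that of $\Z$.

Let $U_0=\{v\in U:|\W_v|\le\kappa\}$. Since
$\operatorname{Var}\W_v\le2s^2/\kappa$,
\begin{equation}\label{eq:U0}
 P(v\notin U_0)\le2\zeta\qquad\text{for each }v\in U.
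\end{equation}
Let $c_v$ be the sign of $\B^1_v$. Put $\xi_v=-c_v$ if $v\in\hM$, and
$\xi_v=c_v$ otherwise. We claim that
\begin{equation}\label{eq:claim}
 v\in U_0\ \text{ and }\ 1+4\kappa\le\xi_v\Hs_v\le2
 \quad\Longrightarrow\quad v\text{ is misclassified at }\tilde\B.
\end{equation}
Indeed, $y=q\xi_v\Hs_v$ lies in $(1+2\kappa,2]$, and $c_v(\B^1_v+q^2\W_v)$ is
within $2\kappa$ of $a$. If $v\notin\hM$, then
$c_v\tilde\B_v\ge a+y-2\kappa>a+1$. If $v\in\hM$, then
$-2\kappa\le c_v\tilde\B_v<a-1$, so $|\tilde\B_v|\le a-1$. This proves
\eqref{eq:claim}. Let $v^*$ maximize $|\Hs_v|$ over $U$.

\emph{Step 2: the bound on $w(U)$.} Suppose that $w(U)\ge1+\eps$. In this step
only, replace $\Z$ by $c\Z$, with $c\le1$ chosen so that
$w(U)=1+\eps=1+6\kappa$. The errors of the selector, the bound $s(U)\le s$ and
\eqref{eq:radius} are preserved, so Step 1 still applies.

By independence and \eqref{eq:U0}, $P(v^*\notin U_0)\le2\zeta$. By Markov's
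inequality, the event $J=\{P(v^*\in U_0\mid\mathcal F)\ge1/2\}$ has probability
at least $1-4\zeta$. Also $P(|\Hs_{v^*}|\ge w(U)-2s)\ge3/4$ by (G1). On $J$ we
therefore have $\Psi_{U_0}(w(U)-2s)\ge1/4>e^{-2}$, and (G1) gives
$w(U_0)\ge w(U)-4s$.

Given $\mathcal F$, the set $U_0$ and the signs $\xi_v$ are fixed. By (G3), on
$J$ the conditional mean of $\max_{v\in U_0}\xi_v\Hs_v$ lies in
$[w(U)-5s,w(U)]\subset[1+5\kappa,1+6\kappa]$. By (G1), this maximum lies in
$[1+4\kappa,1+7\kappa]\subset[1+4\kappa,2]$ with conditional probability at
least $1-2\zeta$. Now \eqref{eq:claim} gives $1-\bar e\le6\zeta$, contradicting
\eqref{eq:avg}.

\emph{Step 3: the tail bound.} We now know that $w(U)<3/2$ and $s\le1/108$. By
(G1), $\Psi_U(7/4)\le1/2$. By (G2),
$\Psi_U(2)\le\Psi_U(7/4)/2\le\Psi_U(1+\eps)/2$. Thus
\[
 P(1+\eps\le|\Hs_{v^*}|\le2)\ge\Psi_U(1+\eps)/2.
\]
Given $\Hs$, the event $v^*\in U_0$ has probability at least $1-2\zeta\ge1/2$.
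Given $\mathcal F$, the map $\Hs\mapsto-\Hs$ preserves the law of $\Hs$, the index
$v^*$ and the value $|\Hs_{v^*}|$, and it reverses the sign of
$\xi_{v^*}\Hs_{v^*}$. So $v^*$ satisfies the hypothesis of \eqref{eq:claim} with
probability at least $\Psi_U(1+\eps)/8$. By \eqref{eq:avg}, this is at most
$\beta+\gamma$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:local}}

Choose $M\ge1$, depending only on $\eps$, so large that
\begin{equation}\label{eq:M}
 e^{-\kappa^3M^2/4}\le\frac1{24},\qquad
 \frac{3200}\kappa\sum_{g,l\ge0}2^l\exp(-4^{g+l}\eps^2M^2/2)\le\frac12 .
\end{equation}
Let $\beta_\eps=\min\{1/32,\bar\Phi(2M)\}$. Write $t_v=t_v(\B^0)$ and
$\delta'=(1+3\eps)\delta$.

\emph{Step 1: reduction.} The covariance $\Qm\Dm^2(\Dm^2+h\Id_r)^{-2}\Qm^T\otimes\Om$
of $\Z^h$ is dominated by that of $\Z$. By the inequality of
\citet{anderson1955}, a centered Gaussian vector with smaller covariance gives at
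least as much probability to every symmetric convex set. With \eqref{eq:basic},
this yields
\begin{equation}\label{eq:red}
 \err^T_{\delta'}(\hM_h,\B^0)\le
 P\big(|\Z_v|\ge t_v-\eps\delta\text{ for some $v\in T$ with }t_v\ge\delta'\big).
\end{equation}
For these entries, $t_v-\eps\delta\ge t_v/2$. Let
$\Lambda=\sqrt{8\log(4|T|/\beta)}$. Those with $t_v>\Lambda s_v$ contribute at
most $2|T|e^{-\Lambda^2/8}=\beta/2$ to \eqref{eq:red}. It remains to treat
\[
 T'=\{v\in T:\delta'\le t_v\le\Lambda s_v\}.
\]
Assume $T'\ne\emptyset$ and put $s=s(T')>0$. Take $C_\eps$ large enough that
\begin{equation}\label{eq:rho}
 \rho\ge3\Lambda\mu+5\Lambda\varrho\{\kappa/(200\Lambda)\}
 +\kappa^{-1/2}\varrho(\beta).
\end{equation}
This is possible because $\Lambda$, $\varrho(\beta)/\mu$ and
$\varrho\{\kappa/(200\Lambda)\}/\mu$ are each bounded by
$\sqrt{\log(d|T|/\beta)}$ times a constant depending only on $\eps$.

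\emph{Step 2: $\delta/s\ge M$.} Choose $v\in T'$ with $s_v=s$, and let
$\mathscr G=\E[\Z_v\Z]/s^2=\E[\Z_v\bar\Z]/s^2\in\Theta$. Then $\mathscr G_v=1$,
and $\fn{\mathscr G}\le\mu/s$ by the Cauchy--Schwarz inequality. Choose $x_\pm$ so
that entry $v$ of $\B^0+x_\pm\mathscr G$ has absolute value $a\pm2\delta$ and
$|x_\pm|\le t_v+2\delta\le3\Lambda s$. Both tensors lie in $\Theta(\B^0,\rho)$.

Since $\Z-\Z_v\mathscr G$ is independent of $\Z_v$, testing between these tensors
is equivalent to testing between two normal laws with variance $s^2$ and means
$4\delta$ apart. The event $v\in\hM$ gives such a test, with both errors at most
$\beta$. Hence $\bar\Phi(2\delta/s)\le\beta\le\bar\Phi(2M)$.

\emph{Step 3: decomposition.} For integers $g,l\ge0$, define
\[
 S_{gl}=\{v\in T':2^{-g-1}s<s_v\le2^{-g}s,\ \ 2^l\delta'\le t_v<2^{l+1}\delta'\},
 \qquad x_l=2^l\delta'-\eps\delta .
\]
The contribution of $T'$ to \eqref{eq:red} is at most
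$\sum_{g,l}\Psi_{S_{gl}}(x_l)$.

Fix a nonempty $S_{gl}$. Since $2\delta'\le5\delta$, Lemma \ref{lem:shift} applies
with $K=5\cdot2^l$, $\varsigma=2^{-g}s$ and $x=x_l$. It gives $\B^1$ and $U$ with
\[
 \Psi_{S_{gl}}(x_l)\le(200\cdot2^l/\kappa)\,\Psi_U(x_l).
\]
For $v\in S_{gl}$ we have $K\delta\le5t_v\le5\Lambda\varsigma$. In particular
$K\le5\Lambda$, because $\varsigma\le s\le\delta$. By \eqref{eq:rho}, the ball
$\Theta(\B^1,\kappa^{-1/2}\varrho(\beta))$ lies in $\Theta(\B^0,\rho)$.

By Step 2 and \eqref{eq:M}, Lemma \ref{lem:bayes} applies with $\gamma=\beta$ and
$\zeta\le1/24$. It gives $\Psi_U((1+\eps)\delta)\le16\beta\le1/2$. Now
$x_l-(1+\eps)\delta\ge2^l\eps\delta$ and $s(U)\le2^{-g}s$, so (G2) gives
\[
 \Psi_{S_{gl}}(x_l)\le\frac{3200}{\kappa}\,2^l\beta\exp(-4^{g+l}\eps^2M^2/2).
\]
By \eqref{eq:M}, these bounds sum to at most $\beta/2$. \qed

\subsection*{Proof of Corollary \ref{cor:universal}}

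Let $\beta_n\to0$ be the larger of $1/n$ and the maximal error of the given
selector over $\Theta((1+\eps)R_n)$. Fix $\B^0\in\Theta(R_n)$ and let
$T=\M_{\B^0,a_n/2}$. Suppose that $T\ne\emptyset$. Then $N(T)\le4R_n^2/a_n^2$ and
$|T|\le dN(T)$. So the radius in Theorem \ref{thm:local} satisfies
\[
 \frac{\rho}{R_n}\le\frac{2C_\eps\sigma}{a_n\sqrt{\lambda_1}}
 \log\frac{4nd^2R_n^2}{a_n^2}=O\{n^{\alpha-\eta/2}\log(nd)\}\to0,
\]
uniformly in $\B^0$. Also $b_h(\B^0)\le\eps\delta_n\le a_n/4$. For large $n$, the
theorem gives $\err^T_{(1+3\eps)\delta_n}(\hM_h,\B^0)\le\beta_n$. By
\eqref{eq:basic} and Lemma \ref{lem:ridge}, the entries outside $T$ contribute at
most $3rd\exp\{-\lambda_1a_n^2/(32\sigma^2)\}$, which tends to zero. \qed

\subsection*{Proof of Theorem \ref{thm:critical}}

The error is nonincreasing in $\delta$, so in each part it suffices to treat the
extreme value of $\delta$.

\emph{Part 1.} Let $\delta=(1+2\eps)\delta_*\le2\delta_*$, and for $l\ge0$ let
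$S_l=\{v:2^l\delta\le t_v(\B^0)<2^{l+1}\delta\}$. Then
$S_l\subset T_{\B^0}(2^l\delta_*)$, so $w(S_l)\le2^l\delta_*$. By
\eqref{eq:basic}, Anderson's inequality and (G1),
\[
 \err_\delta(\hM_h,\B^0)\le\sum_{l\ge0}\Psi_{S_l}(2^l\delta-\eps\delta_*)
 \le\sum_{l\ge0}z^{4^l},\qquad z=\exp\Big\{-\frac{\eps^2\delta_*^2}{2s(V)^2}\Big\}.
\]
The sum is at most $2z$ if $z\le1/2$. Otherwise the claim is trivial.

\emph{Part 2.} Let $\delta=\delta_*/(1+2\eps)\ge\delta_*/2$ and $s=s(T)$. Then
$w(T)=(1+2\eps)\delta$, and $t_v(\B^0)\le8\delta$ on $T$. Put
\[
 \zeta=\exp\{-\kappa^3\delta^2/(4s^2)\}\le
 \exp\{-\eps^3\delta_*^2/(3456\,s(V)^2)\}.
\]
We may assume $\zeta<1/12$, so that $s\le\kappa^{3/2}\delta/\sqrt8$. As
$\kappa\le1/12$, this implies
\begin{equation}\label{eq:slack}
 s\{3+\sqrt{2\log(500/\kappa)}\}\le6\kappa\delta=\eps\delta .
\end{equation}

Let $T_g=\{v\in T:2^{-g-1}s<s_v\le2^{-g}s\}$ for $g\ge0$. Almost surely,
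\[
 F_T\le\max_gw(T_g)+\sum_g\{F_{T_g}-w(T_g)\}_+ .
\]
By (G1), term $g$ of the sum has mean at most $2^{-g}s/2$. So some $S=T_g$ has
$w(S)\ge w(T)-s\ge\delta$. Put $\varsigma=2^{-g}s$. By (G3),
$\delta/\varsigma\le\sqrt{2\log(2|T|)}$.

Apply Lemma \ref{lem:shift} with $K=8$ and $x=w(S)-2s>0$. Since
$\Psi_S(x)\ge3/4$, we obtain $\B^1$ and $U$ with $\Psi_U(x)\ge\kappa/500$. By (G1)
and \eqref{eq:slack},
\[
 w(U)\ge w(T)-3s-s\sqrt{2\log(500/\kappa)}\ge(1+\eps)\delta .
\]
Lemma \ref{lem:bayes} with $\gamma=1/2$ now shows that every selector has maximal
error at least $1-12\zeta$ over $\Theta(\B^1,\kappa^{-1/2}\varrho(1/2))$. The
points of this ball are within
\[
 8\sqrt{2\log(2|T|)}\,\varrho(\kappa/320)+\kappa^{-1/2}\varrho(1/2)
 \le C'_\eps\,\mu(T)\log(2d|T|)
\]
of $\B^0$. \qed

\end{document}
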